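# Relaxation in [0,2] cannot remove the logarithmic factor from cyclic Kaczmarz and Schwarz iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oswald and Zhou showed that, with suitable relaxation, the cyclic multiplicative Schwarz method for a splitting into $N$ subspaces with condition number at most $\kappa$ reaches relative error $\delta\le 1/2$ in $O(\kappa\ln N\ln(1/\delta))$ sweeps. We prove a matching worst-case lower bound for $N\ge5$ and $\kappa\ge400$. It holds even if every step has its own relaxation parameter in $[0,2]$, chosen with knowledge of the solution. The example is infinite-dimensional, and has finite-dimensional versions for any prescribed number of sweeps. For the cyclic Kaczmarz method with single row updates and the same freedom of relaxation, we give explicit $m\times m$ systems with $\kappa(A^TA)\le\kappa$ that need at least $\min\{\sqrt m,\ c\sqrt\kappa\,\ln m\,\ln(1/\delta)\}$ sweeps, for $\kappa\ge2$, large $m$ and small $\delta$.

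*MSC:* 65F10, 65N55

*Keywords:* Subspace correction, Kaczmarz method, Nonstationary SOR, Triangular truncation, Lower bounds

## 1. Introduction

This paper asks how far the convergence estimates of Oswald and Zhou [1] for cyclic iterations can be improved by a better choice of relaxation parameters. For a consistent system $Ax=b$ with nonzero rows $a_1^T,\dots,a_m^T$, the cyclic Kaczmarz method is

$$x^{j+1}=x^j+\omega_j\frac{b_{i_j}-a_{i_j}^Tx^j}{\|a_{i_j}\|^2}\,a_{i_j},\qquad i_j=(j \bmod m)+1. \tag{1}$$

A *sweep* is one pass through all rows. We call a sequence $(\omega_j)$ *admissible* if $0\le\omega_j\le2$ for all $j$. This allows exactly those moves in the direction $a_{i_j}$ that do not increase the error. It covers under- and over-relaxation, skipped rows, reflections, and any adaptive or random rule for choosing among them.

The iteration (1) is a special case of the multiplicative Schwarz method, in which the lines spanned by the rows are replaced by $N$ arbitrary subspaces. By [1, Theorem 1], which goes back to [2], a suitable constant parameter reduces the squared error in every sweep at least by the factor

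$$1-\frac{1}{(\lfloor\log_2(2N)\rfloor+1)\,\kappa}, \tag{2}$$

where $\kappa$ is the condition number of the splitting. For (1), the logarithm of $N=m$ can be replaced by a multiple of $1+\ln r$, where $r=\operatorname{rank}A$ [1, Theorem 4]. The additive and randomized versions have no such logarithm.

Oswald [3] showed by Toeplitz examples that the logarithm is necessary for successive over-relaxation (SOR) with one constant parameter. This is the closest earlier result. It leaves open whether the logarithm is only the price of keeping $\omega_j$ constant. For structured problems, tuned parameters can replace $\kappa$ by $\sqrt\kappa$ [4], and there are further gains from letting them depend on the sweep [5] or on the block [6]. The sharpness results of Sun and Ye [7] and of Yu and Diakonikolas [8] concern the unrelaxed iteration. Kamri et al. [9] prove lower bounds for smooth convex minimization with step sizes that depend on the block but not on the sweep. Reordering the rows can remove the logarithm from (1), see [10]. We know of no earlier logarithmic lower bound that covers all admissible sequences.

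In Section 2 we construct a well-conditioned $m\times m$ system on which every admissible iteration needs at least a multiple of $\ln m$ sweeps to halve the error (Theorem 1). Since there is no fixed iteration matrix to analyze, we use a weighted energy inequality that holds for all admissible sweeps at once. Theorem 2, our main result, gives for $N\ge5$ and $\kappa\ge400$ an infinite-dimensional splitting on which the relative error after $\ell$ sweeps is always at least

$$\exp\Big(-\frac{C\ell}{\kappa\ln N}\Big).$$

Thus no admissible strategy improves the worst-case sweep count implied by (2) by more than a constant factor.

Section 3 treats Kaczmarz iterations. For single row updates, $\kappa\ge2$, large $m$ and $\ell\le\sqrt m$, Theorem 3 gives a similar bound with $\sqrt\kappa\ln m$ in place of $\kappa\ln N$. This is sharp for bounded $\kappa$. The exact joint dependence on $\kappa$ and the rank remains open for single row updates. For block updates, Theorem 4 recovers the full bound in finite dimensions for any prescribed number of sweeps.

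Several tools are borrowed. The energy inequality is in the spirit of the positive commutator method [11]. The proof of Theorem 2 uses the standard spectral gap of Bernoulli shifts over nonamenable groups, and was suggested by Haagerup's positive definite functions on free groups [12]. The proof of Theorem 3 combines the chain construction for first-order methods [13, Section 2.1] with exponential weights as in [14].

All examples are real, and $\|\cdot\|$ denotes the Hilbert space norm or the induced operator norm. The letters $c,C,C_1,C_2$ denote positive absolute constants. They are not optimized, and the results describe orders of growth rather than behavior at practical sizes.

## 2. Lower bounds for Schwarz iterative methods

### 2.1. Space splittings

Let $P_1,\dots,P_N$ be the orthoprojectors onto closed subspaces of a separable Hilbert space $V$, and put $P=P_1+\dots+P_N$. The splitting is *stable* if $P$ is boundedly invertible, and its *condition number* is then $\kappa(P)=\|P\|\|P^{-1}\|$. This is the setting of [1] with natural injections and exact subproblem solves. The cyclic Schwarz iteration for finding $u\in V$ is

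$$u^{j+1}=u^j+\omega_jP_{i_j}(u-u^j),\qquad i_j=(j\bmod N)+1. \tag{3}$$

We write $\bar u^\ell=u^{\ell N}$ for the iterate after $\ell$ sweeps, and use bars in the same way for other iterations. The constant parameter leading to (2) is admissible.

- **Example 1.** Let $A$ be square and invertible with rows of unit norm, and let $P_i=a_ia_i^T$. Then $P=A^TA$, and (3) becomes (1). If $x^0=0$, then $x^j=A^Ty^j$, where $y^j$ are the SOR iterates for $AA^Ty=b$ with $y^0=0$ and the same parameters.

- **Example 2.** Let $A$ have full column rank and consist of row blocks $A_1,\dots,A_N$, each with orthonormal rows. Let $P_i=A_i^TA_i$. Again $P=A^TA$, and (3) becomes the block Kaczmarz iteration
$$x^{j+1}=x^j+\omega_jA_{i_j}^\dagger(b_{i_j}-A_{i_j}x^j), \tag{4}$$
where $b_i$ now denotes the $i$-th block of $b$.

We need one elementary fact. Let $\Pi$ be an orthoprojector, $u$ a unit vector, and $P_u$ the orthoprojector onto its span. Then

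$$\Pi+(I-P_u)\ge\tfrac12\|\Pi u\|^2I. \tag{5}$$

Indeed, any two orthoprojectors satisfy $\|P'+P''\|\le1+\|P'P''\|$. Hence $\|(I-\Pi)+P_u\|\le1+(1-\|\Pi u\|^2)^{1/2}\le2-\frac12\|\Pi u\|^2$.

### 2.2. A weighted energy inequality

Let $B=I+L+L^T$ with $L$ strictly lower triangular. An admissible SOR sweep for $By=f$ takes $y$ to $y'=y+z$, where

$$z_i=\omega_i\varrho_i,\qquad \varrho=f-By-Lz,\qquad 0\le\omega_i\le2 .$$

**Lemma 1.** *Let $\Gamma$ be diagonal with nonnegative entries, and set*

$$E(y)=\langle\Gamma y,By\rangle,\qquad M=\Gamma L-L\Gamma .$$

*Every admissible sweep satisfies*

$$E(y')-E(y)\le2\langle\Gamma f,z\rangle-\langle Mz,z\rangle-\langle(M-M^T)y,z\rangle. \tag{6}$$

**Proof.** We have $z_i(2\varrho_i-z_i)=\omega_i(2-\omega_i)\varrho_i^2\ge0$. Multiplying by $\Gamma_{ii}$ and summing gives

$$0\le2\langle\Gamma z,f\rangle-2\langle\Gamma z,By\rangle-\langle\Gamma z,(I+2L)z\rangle .$$

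Add this to the identity $E(y')-E(y)=\langle\Gamma z,By\rangle+\langle\Gamma y,Bz\rangle+\langle\Gamma z,Bz\rangle$. The result is

$$E(y')-E(y)\le2\langle\Gamma f,z\rangle-\langle(\Gamma B-B\Gamma)y,z\rangle+\langle\Gamma z,(L^T-L)z\rangle .$$

Here $\Gamma B-B\Gamma=M-M^T$, and the last term equals $-\langle Mz,z\rangle$. $\square$

For $\Gamma=I$ this is the usual monotonicity of the energy. We shall choose $L$ and $\Gamma$ so that $\langle Mz,z\rangle$ absorbs both other terms on the right of (6), up to a small remainder.

### 2.3. The basic example

Fix $n\ge4$ and $0<\varepsilon\le1/80$. Put

$$c_k=\frac1k-\frac1n\quad(1\le k\le n),\qquad h=\sum_{k=1}^nc_k=\sum_{k=2}^n\frac1k .$$

Then $h\ge1$ and $\frac12\ln n\le h\le\ln n\le\sqrt n$.

*The first factor.* On $\ell^2(\mathbb Z)$ define

$$(Tv)_i=\sum_{k=1}^nc_kv_{i-k},\qquad X=\tfrac12(T+T^*),\qquad Y=\tfrac12(T-T^*).$$

These convolution operators commute, and $\|X\|\le\|T\|\le h$. The symbol of $Y$ has modulus $|\sum_kc_k\sin kt|$. This sum is a Fejér mean of the function $(\pi-t)/2$ on $(0,2\pi)$, so $\|Y\|\le\pi/2$.

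Identify $\mathbb R^n$ with the sequences supported in $\{1,\dots,n\}$, and let $F$ be the corresponding $n\times n$ section of $T^2$. It is strictly lower triangular, and $\|F\|\le h^2$. From $\langle T^2v,v\rangle=\langle Tv,T^*v\rangle$ and $T^2-T^{*2}=4XY$ we get, for $v,v'\in\mathbb R^n$,

$$\langle Fv,v\rangle=\|Xv\|^2-\|Yv\|^2,\qquad|\langle(F-F^T)v',v\rangle|\le2\pi\|v'\|\,\|Xv\|. \tag{7}$$

The norms of $Xv$ and $Yv$ are taken in $\ell^2(\mathbb Z)$. The second relation, which controls the skew part by $\|Xv\|$, is the reason for squaring $T$.

Let $\eta=n^{-1/2}(1,\dots,1)^T\in\mathbb R^n$. Then

$$\langle X\eta,\eta\rangle=\sum_{k=1}^nc_k\Big(1-\frac kn\Big)=h-\frac{n-1}{2n}\ge\frac h2 .$$

The restriction of $X\eta$ to $\{1,\dots,n\}$ therefore has norm at least $h/2$. If $\xi\in\mathbb R^n$ is the unit vector in its direction, then

$$|\langle\xi,v\rangle|\le\frac2h|\langle\eta,Xv\rangle|\le\frac2h\|Xv\|,\qquad v\in\mathbb R^n. \tag{8}$$

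*The second factor.* Let $J$ be the skew-symmetric $n\times n$ matrix with $J_{pq}=1/(p-q)$ for $p\ne q$. Hilbert's inequality states that $\|J\|\le\pi$, see [15]. For $\Gamma_0=\operatorname{diag}(1+p/n)_{p=1}^n$, comparison of entries gives

$$\Gamma_0J-J\Gamma_0=\eta\eta^T-\tfrac1nI. \tag{9}$$

*The system.* On $\mathbb R^n\otimes\mathbb R^n$, with indices in lexicographic order, set

$$L=\frac\varepsilon hF\otimes J,\qquad B=I+L+L^T,\qquad\Gamma=I\otimes\Gamma_0,\qquad w=\Gamma^{-1}(\xi\otimes\eta). \tag{10}$$

The matrix $L$ is strictly lower triangular because $F$ is. Moreover, $I\le\Gamma\le2I$ and $\frac12\le\|w\|\le1$.

**Lemma 2.** *For the data (10) we have $\|B-I\|\le20\varepsilon\le\frac14$ and $E(y)\ge\frac12\|y\|^2$. For every $\varphi\in\mathbb R$, every admissible sweep $y\mapsto y'$ for the system $By=\varphi w$ satisfies*

$$E(y')-E(y)\le\frac1h\Big(\frac{8\varphi^2}{\varepsilon}+30\varepsilon\|y\|^2+9\varepsilon\|y'\|^2\Big). \tag{11}$$

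**Proof.** Since $J^T=-J$, we have $B-I=\frac\varepsilon h(F-F^T)\otimes J$. By (7), $\|F-F^T\|\le2\pi h$. Thus $\|B-I\|\le2\pi^2\varepsilon\le20\varepsilon$, and

$$E(y)\ge\|y\|^2-\|\Gamma\|\|B-I\|\|y\|^2\ge\tfrac12\|y\|^2 .$$

By (9), $M=\frac\varepsilon hF\otimes(\eta\eta^T-\frac1nI)$. Write $\hat y=(I\otimes\eta^T)y$ and $\hat z=(I\otimes\eta^T)z$, so that $\|\hat y\|\le\|y\|$ and $\|\hat z\|\le\|z\|$. Put $s=\|X\hat z\|$. Using $\|F\|/n\le1$, then (7), and finally $\|z\|^2\le2\|y\|^2+2\|y'\|^2$, we obtain

$$\begin{aligned}
\frac h\varepsilon\big(\langle Mz,z\rangle+\langle(M-M^T)y,z\rangle\big)
&\ge\langle F\hat z,\hat z\rangle+\langle(F-F^T)\hat y,\hat z\rangle-\|z\|^2-2\|y\|\|z\|\\
&\ge s^2-2\pi s\|y\|-\|y\|^2-\Big(\frac{\pi^2}4+2\Big)\|z\|^2\\
&\ge\tfrac12s^2-21\|y\|^2-\tfrac92\|z\|^2\\
&\ge\tfrac12s^2-30\|y\|^2-9\|y'\|^2 .
\end{aligned}$$

For $f=\varphi w$, (8) gives $2\langle\Gamma f,z\rangle=2\varphi\langle\xi,\hat z\rangle\le4|\varphi|s/h$. Insert both estimates into (6), and use $4|\varphi|s-\varepsilon s^2/2\le8\varphi^2/\varepsilon$. This proves (11). $\square$

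The spectrum of $B$ lies in $[3/4,5/4]$, and consequently

$$\nu:=\langle B^{-1}w,w\rangle\in[1/5,\,4/3]. \tag{12}$$

**Theorem 1.** *Let $m\ge2$ and $0<\varepsilon\le1/80$. There is an $m\times m$ system $Ax=b$ with rows of unit norm, $\|A^TA-I\|\le20\varepsilon$, and solution $x^*\neq0$, such that the iteration (1) with $x^0=0$ and any admissible parameters satisfies*

$$\|\bar x^\ell\|^2\le\frac{900\,\ell}{\varepsilon\ln m}\,\|x^*\|^2,\qquad\ell\ge0. \tag{13}$$

*In particular, halving the error takes at least $\varepsilon\ln m/3600$ sweeps.*

**Proof.** Admissible steps do not increase the error, so $\|x^j\|\le2\|x^*\|$ for all $j$. For $m<16$ this already gives (13) with $A=I$.

For $m\ge16$ take $n=\lfloor\sqrt m\rfloor\ge m^{1/4}$, so that $h\ge\frac18\ln m$. Set $A=B^{1/2}\oplus I_{m-n^2}$ and $b=w\oplus0$. The rows have unit norm since $B$ has unit diagonal. The added equations always have zero residual and can be ignored.

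We have $\|x^*\|^2=\nu$ and, by Example 1, $\bar x^\ell=B^{1/2}\bar y^\ell$. Hence $\|\bar y^\ell\|^2\le\frac43\cdot4\nu<8$. By (11) with $\varphi=1$, a sweep increases $E$ by at most $(8/\varepsilon+312\varepsilon)/h\le9/(\varepsilon h)$. Therefore

$$\|\bar x^\ell\|^2\le\tfrac54\|\bar y^\ell\|^2\le\tfrac52E(\bar y^\ell)\le\frac{45\,\ell}{2\varepsilon h}\le\frac{180\,\ell}{\varepsilon\ln m}.$$

Since $\nu\ge1/5$, this proves (13). $\square$

### 2.4. Cyclic orderings with arbitrary relaxation

To obtain the product $\kappa\ln N$, we place a copy of the basic example at every vertex of a tree. Three extra subspaces move the copies around. Only the copy at the root is processed in a sweep.

**Theorem 2.** *Let $N\ge5$ and $\kappa\ge400$. There are a stable splitting of an infinite-dimensional separable Hilbert space $V$ into $N$ subspaces, with condition number at most $\kappa$, and a unit vector $u\in V$ with the following property. For $u^0=0$ and every admissible parameter sequence, the iteration (3) satisfies*

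$$\|u-\bar u^\ell\|\ge\exp\Big(-\frac{C\ell}{\kappa\ln N}\Big)\|u-u^0\|,\qquad\ell\ge0. \tag{14}$$

**Proof.** *The splitting.* Put $m=N-3$, so that $\ln N\le3\ln m$. Take $A$ and $x^*$ from Theorem 1 with $\varepsilon=1/80$, and let $p_i=a_ia_i^T$ and $e=x^*/\|x^*\|$. Suppose $U$ is a product of $t$ operators of the form $(I-\omega_mp_m)\cdots(I-\omega_1p_1)$, each with its own admissible parameters. Then (13) says that

$$\|Ue-e\|^2\le\frac{C_1t}{\ln m},\qquad C_1=72000. \tag{15}$$

Extend the $p_i$ by zero to $H=\mathbb R^m\oplus\mathbb R$. Set

$$\theta=10/\sqrt\kappa\le\tfrac12,\qquad v_0=\big(\theta e,\sqrt{1-\theta^2}\,\big),$$

and complete $v_0$ to an orthonormal basis $v_0,\dots,v_m$ of $H$.

Let $G$ be the group with generators $s_1,s_2,s_3$ and defining relations $s_k^2=1$. The edges $\{g,s_kg\}$ make $G$ a $3$-regular tree. Let $\mathcal C$ be the countable set of finitely supported maps $\sigma:G\to\{0,\dots,m\}$, and put $V=\ell^2(\mathcal C)$.

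We identify the basis vector $\delta_\sigma$ with $\bigotimes_{g\in G}v_{\sigma(g)}$. More generally, vectors $f_g\in H$ with $f_g=v_0$ for all but finitely many $g$ define a *product vector* $\bigotimes_gf_g\in V$, whose coordinates are $\prod_g\langle f_g,v_{\sigma(g)}\rangle$. We take

$$u=\delta_0=\bigotimes_{g\in G}v_0 .$$

For $i\le m$, let $P_i$ act as $p_i$ on the factor at $g=1$ and as the identity on all others. The group acts on $\mathcal C$ by $(g\sigma)(g')=\sigma(g^{-1}g')$. The operators $S_k\delta_\sigma=\delta_{s_k\sigma}$ are symmetric involutions that permute the tensor factors. We complete the splitting by the orthoprojectors

$$P_{m+k}=\tfrac12(I-S_k),\qquad k=1,2,3.$$

*The condition number.* Each $S_k$ fixes $u$. The stabilizer of any $\sigma\ne0$ is finite, since it acts freely on the finite nonempty support of $\sigma$. The map $f\mapsto(f(g\sigma))_{g\in G}$ is thus a multiple of an isometry from $\ell^2(G\sigma)$ into $\ell^2(G)$. It intertwines $S_1+S_2+S_3$ with the adjacency operator of the $3$-regular tree, whose norm is $2\sqrt2$ [16]. Summing over the orbits, we get

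$$P_{m+1}+P_{m+2}+P_{m+3}\ge\gamma(I-P_u),\qquad\gamma=\tfrac32-\sqrt2>0.085 .$$

Let $\Pi$ project the factor at $g=1$ onto $\mathbb R^m$. Then $\|\Pi u\|=\theta$. Since $p_1+\dots+p_m=A^TA\oplus0$, we also have

$$\tfrac34\Pi\le P_1+\dots+P_m\le\tfrac54\Pi .$$

Together with (5), these bounds give

$$\tfrac12\gamma\theta^2I\le P\le\tfrac{17}4I. \tag{16}$$

Hence $\kappa(P)\le17/(2\gamma\theta^2)\le100/\theta^2=\kappa$.

*The error.* It suffices to bound $\langle u-\bar u^\ell,u\rangle$ from below. This quantity is affine in each of the $\ell N$ parameters separately, so its minimum over $[0,2]^{\ell N}$ is attained at a vertex. We may therefore assume $\omega_j\in\{0,2\}$ for all $j$.

The error then remains a product vector. In each sweep, the first $m$ steps apply one Kaczmarz sweep, made of reflections and identities, to the factor currently at $g=1$. Each of the last three steps is $I$ or some $S_k$, and only permutes the factors. Following the factors through these permutations, we find

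$$u-\bar u^\ell=\bigotimes_{g\in G}\big(\theta U_ge,\sqrt{1-\theta^2}\,\big),$$

where $U_g$ is orthogonal and is a product of $t_g$ sweeps, with $\sum_gt_g=\ell$. Consequently

$$\langle u-\bar u^\ell,u\rangle=\prod_g\Big(1-\tfrac12\theta^2\|U_ge-e\|^2\Big).$$

Each subtracted term is at most $2\theta^2\le\frac12$, and $1-t\ge\exp(-2t)$ on $[0,\frac12]$. By (15), the product is at least

$$\exp\Big(-\theta^2\sum_g\|U_ge-e\|^2\Big)\ge\exp\Big(-\frac{\theta^2C_1\ell}{\ln m}\Big)\ge\exp\Big(-\frac{300\,C_1\ell}{\kappa\ln N}\Big).$$

This proves (14). $\square$

**Remarks.** 1) Let $N\ge5$, $\kappa\ge400$ and $0<\delta\le1/2$. By (2) and (14), the worst-case number of sweeps needed for relative error $\delta$, with the best admissible parameters for each problem, is

$$\Theta\big(\kappa\,\ln N\,\ln(1/\delta)\big),$$

with constants independent of $N$, $\kappa$ and $\delta$. The problem in Theorem 2 is fixed before the parameters are chosen, so the bound also holds for every run of an adaptive or randomized rule.

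2) Choosing another fixed cyclic ordering does not help in the worst case. Take the direct sum of the $N!$ relabelings of the above splitting. It still satisfies (16), and for each ordering one summand contains a vector $u$ for which (14) holds. Thus the reordering theorem of [10] does not extend to general splittings.

3) Some restriction on the parameters is necessary. With arbitrary real $\omega_j$ and knowledge of the solution, one could prescribe every correction in (1) for which the residual is nonzero.

## 3. Applications to Kaczmarz iterations

### 3.1. Single row updates

Theorem 1 shows that the first halving of the error can cost a multiple of $\ln m$ sweeps. We now show that this cost recurs as the accuracy increases, and that it grows with the condition number.

**Theorem 3.** *There are absolute constants $m_0$ and $C$ with the following property. For all $m\ge m_0$ and $\kappa\ge2$ there is an invertible $m\times m$ system $Ax=b$ with rows of unit norm, $\kappa(A^TA)\le\kappa$, and solution $x^*\ne0$, such that (1) with $x^0=0$ and any admissible parameters satisfies*

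$$\|x^*-\bar x^\ell\|\ge\frac14\exp\Big(-\frac C{\sqrt\kappa}\Big(1+\frac\ell{\ln m}\Big)\Big)\|x^*-x^0\|,\qquad0\le\ell\le\sqrt m. \tag{17}$$

**Proof.** We couple copies of the basic example in a ring, through the vector $w$ only. Lemma 2 will show that the iterate needs a multiple of $h$ sweeps to advance from one copy to the next.

*The system.* Use (10) with $\varepsilon=1/80$ and $n=\lfloor m^{1/5}\rfloor$, and put $K=n^3$. For large $m$ we have $h\ge\frac1{12}\ln m$. Define

$$q=\frac{\sqrt{3\kappa/5}-1}{\sqrt{3\kappa/5}+1},\qquad\tau=\frac q{1+q^2}<\frac12,\qquad\beta=\frac\tau\nu\le\frac52 .$$

From $\kappa\ge2$ we get

$$q\ge\frac1{25},\qquad\ln\frac1q\le\frac2{\sqrt{3\kappa/5}-1}\le\frac{30}{\sqrt\kappa}. \tag{18}$$

Let $Z$ be the adjacency matrix of the cycle on $\{0,\dots,K-1\}$. Block indices are understood modulo $K$. Set

$$\mathbf B=I_K\otimes B-\beta\,Z\otimes ww^T .$$

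This matrix has unit diagonal and size $n^5\le m$. Since $\|Z\|\le2$ and $\|B^{-1/2}w\|^2=\nu$,

$$(1-2\tau)\,I_K\otimes B\le\mathbf B\le(1+2\tau)\,I_K\otimes B .$$

Its spectrum therefore lies in $[\frac34(1-2\tau),\frac54(1+2\tau)]$. This interval contains $1$, and the ratio of its endpoints is $\frac53\big(\frac{1+q}{1-q}\big)^2=\kappa$. Hence $A=\mathbf B^{1/2}\oplus I_{m-n^5}$ has rows of unit norm and $\kappa(A^TA)\le\kappa$. The added equations get right-hand side zero and are again ignored.

Put $\alpha_k=q^k+q^{K-k}$ for $0\le k\le K$, and extend this sequence $K$-periodically. A direct computation gives

$$\alpha_k-\tau(\alpha_{k-1}+\alpha_{k+1})=\psi\,\delta_{k0},\qquad\psi=\frac{(1-q^2)(1-q^K)}{1+q^2}\in(0,1).$$

Let $\mathbf g^p$ be the vector with blocks $\mathbf g^p_k=\alpha_{k-p}B^{-1}w$. Then $\mathbf B\mathbf g^p$ equals $\psi w$ in block $p$ and vanishes elsewhere. In particular, the energy norm $\|\mathbf g^p\|_{\mathbf B}^2=\psi\alpha_0\nu$ does not depend on $p$.

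We take $b=\mathbf B\mathbf g^0$. By Example 1, the Euclidean error of (1) equals $\|\mathbf g^0-\mathbf y\|_{\mathbf B}$, where $\mathbf y=(y_0,\dots,y_{K-1})$ is the corresponding SOR iterate.

*Propagation of the iterate.* While block $k$ is processed, its neighbors are frozen. So $y_k$ undergoes an admissible sweep for $By_k=\varphi_kw$, where

$$\varphi_k=\psi\delta_{k0}+\beta\langle w,\tilde y_{k-1}+\tilde y_{k+1}\rangle .$$

Here $\tilde y_{k\pm1}$ is either the value $y_{k\pm1}$ before the current sweep or the value $y'_{k\pm1}$ after it. Since $\|y\|^2\le2E(y)$,

$$\varphi_k^2\le3\delta_{k0}+6\beta^2\sum_{i=k\pm1}\big(E(y_i)+E(y_i')\big).$$

Introduce the weighted sum

$$W(\mathbf y)=\sum_{k=0}^{K-1}2500^{\min(k,K-k)}E(y_k).$$

The weight at $k=0$ is $1$, and neighboring weights differ by at most the factor $2500$. Multiplying (11) for each block by its weight and summing gives

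$$W(\mathbf y')-W(\mathbf y)\le\frac{C_2}h\big(1+W(\mathbf y)+W(\mathbf y')\big)$$

with an absolute constant $C_2$. Choose $m_0$ so large that $h\ge2C_2$. Then

$$1+W(\mathbf y')\le\frac{1+C_2/h}{1-C_2/h}\big(1+W(\mathbf y)\big)\le\Big(1+\frac{4C_2}h\Big)\big(1+W(\mathbf y)\big).$$

The iteration starts at zero, so after $\ell$ sweeps $W(\mathbf y)\le\exp(4C_2\ell/h)$.

Now let $p=4+\lceil3C_2\ell/h\rceil$. For $\ell\le\sqrt m$ and large $m_0$ we have $p\le5+\frac32\sqrt m\le K/2$. Using $2^p\ge16\exp(2C_2\ell/h)$ and (18), we obtain

$$\|y_p\|\le\sqrt2\cdot50^{-p}\exp(2C_2\ell/h)\le\frac{\sqrt2}{16}\,25^{-p}\le\frac{q^p}{10}. \tag{19}$$

*The error.* We test the error against $\mathbf g^p$. By the Cauchy–Schwarz inequality, (12), (19), and the bounds $\alpha_p\ge q^p$ and $\alpha_0\le2$,

$$\frac{\|\mathbf g^0-\mathbf y\|_{\mathbf B}}{\|\mathbf g^0\|_{\mathbf B}}\ge\frac{\langle\mathbf g^0-\mathbf y,\mathbf B\mathbf g^p\rangle}{\psi\alpha_0\nu}=\frac{\alpha_p-\langle w,y_p\rangle/\nu}{\alpha_0}\ge\frac{q^p}4 .$$

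Finally, $p\le5+36C_2\ell/\ln m$, so (18) gives (17). $\square$

**Remarks.** 4) For $\delta$ below an absolute constant, (17) shows that relative error $\delta$ requires at least

$$\min\big\{\sqrt m,\ c\sqrt\kappa\,\ln m\,\ln(1/\delta)\big\}$$

sweeps. For bounded $\kappa$ this matches [1, Theorem 4] as long as the second term is the smaller one. By Example 1, the bound also applies, in the energy norm, to every cyclic coordinate descent method for $\frac12\langle\mathbf B\mathbf y,\mathbf y\rangle-\langle b,\mathbf y\rangle$ that starts at zero and never increases the objective.

5) If the parameters depend on the row but not on the sweep, as for the row scalings in [1], the full product $\kappa\ln m$ is necessary. For $\kappa\ge4$ take $\varepsilon=1/80$, $t=1-4/\kappa$, $m=2n^2$ and

$$A=\begin{pmatrix}B&-tB\\-tB&B\end{pmatrix}^{1/2},$$

so that $\kappa(A^TA)\le\kappa$. Let $\mathbf L$ be the strictly lower triangular part of $A^2$, and let $\Omega=\operatorname{diag}(\omega_i)$ with $\omega_i\in(0,2]$. The error propagation matrix $Q$ of a sweep satisfies

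$$(I-Q)^{-1}=A^{-1}(\Omega^{-1}+\mathbf L)A^{-1}.$$

The skew part of this matrix does not depend on $\Omega$. Test it on the vectors $A\binom vv$ and $A\binom{v'}{v'}$ with $\|v\|=\|v'\|=1$. Their squared norms are at most $10/\kappa$, and the value obtained is $\langle(L-L^T)v,v'\rangle$. Moreover, $L-L^T=\frac\varepsilon h(F+F^T)\otimes J$, where $\|J\|\ge1$ and $\langle F\eta,\eta\rangle\ge(h^2-\pi^2)/4$ by (7). Hence, for large $m$,

$$\sum_{\ell\ge0}\|Q^\ell\|\ge\|(I-Q)^{-1}\|\ge\frac\kappa{10}\|L-L^T\|\ge c\,\kappa\ln m .$$

Any estimate $\|Q^\ell\|\le\rho^\ell$ valid for all $\ell$ must therefore have $1-\rho\le C/(\kappa\ln m)$.

6) For general admissible parameters, no upper bound of order $\sqrt\kappa\ln r$ is possible. In $\mathbb R^d$, with coordinate vectors $\mathbf e_i$, take the rows $\mathbf e_1^T$ and $d^{-1/2}(\mathbf e_i-\mathbf e_k)^T$ for $i<k$. By (5), $\kappa(A^TA)\le4d$. If the initial error is $(1,\dots,1)^T$, all its entries stay in $[-1,1]$. Their sum changes only at the row $\mathbf e_1^T$, by at most $2$ per sweep. Halving the error thus takes at least $d/4$ sweeps.

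Consider now matrices of full column rank at most $r$ with $\kappa(A^TA)\le\kappa$, where $r$ is large and $8\le\kappa\le\sqrt r$. With the best admissible parameters, the worst-case number of sweeps for a fixed small relative error lies between $c(\kappa+\sqrt\kappa\ln r)$ and $C\kappa\ln r$. We have not closed this gap.

### 3.2. Block updates

For block updates there is no such gap, because the example of Theorem 2 can be truncated.

**Theorem 4.** *Let $N\ge5$, $\kappa\ge400$, and let $\ell_0\ge1$ be an integer. There is a finite consistent system $Ax=b$ as in Example 2, with $N$ blocks, $\kappa(A^TA)\le\kappa$, and solution $x^*\ne0$, such that (4) with $x^0=0$ and any admissible parameters satisfies*

$$\|x^*-\bar x^\ell\|\ge\exp\Big(-\frac{C\ell}{\kappa\ln N}\Big)\|x^*-x^0\|,\qquad0\le\ell\le\ell_0 .$$

*The constant $C$ is that of Theorem 2. The size of $A$ depends on $N$ and $\ell_0$.*

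**Proof.** We use the notation from the proof of Theorem 2. Let $\mathcal C_0$ be the finite set of those $\sigma\in\mathcal C$ that are supported on words of length at most $3\ell_0$. The space $V_0=\ell^2(\mathcal C_0)$ contains $u$ and is invariant under $P_1,\dots,P_m$. Denote the restrictions by $P_1^0,\dots,P_m^0$. For $\sigma\in\mathcal C_0$ put

$$S_k^0\delta_\sigma=\begin{cases}\delta_{s_k\sigma},&s_k\sigma\in\mathcal C_0,\\-\delta_\sigma,&\text{otherwise.}\end{cases}$$

This is a symmetric involution, so $P^0_{m+k}=\frac12(I-S_k^0)$ is an orthoprojector. It equals the compression of $P_{m+k}$ to $V_0$ plus a nonnegative diagonal matrix. The lower bound in (16) therefore holds for $\sum_iP_i^0$. So does the upper bound, since the three new projectors have norm at most one.

A step with $P_i$, $i\le m$, can add only the identity of $G$ to the supports of the $\sigma$ occurring in the error. Every other step increases word lengths by at most one, and there are $3\ell_0$ such steps in $\ell_0$ sweeps. The second case in the definition of $S_k^0$ is thus never met during these sweeps, and the iterations in $V$ and $V_0$ coincide.

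It remains to take the rows of $A_i$ to be an orthonormal basis of $\operatorname{Ran}P_i^0$, and to set $x^*=u$ and $b=Au$. The claim follows from (14). $\square$
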